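# Finitely Many Budgets, Finitely Many Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiring-annotated topological spaces (seats) measure the cost of evidence in an arbitrary semiring, but any one specification mentions only finitely many budgets. We ask how much of the semiring these budgets can detect. For every semiring and every finite list of budgets in it, we show that the patterns of affordable evidence realised by seats are exactly those realised by strong seats over a single finite, commutative, idempotent semiring. Any class of semirings with $k$ named budgets can likewise be replaced by finitely many finite ones. Consequently, once the list of budgets is fixed, the five seat logics of Majer, Manoorkar, Poiger and Sedlár are decidable over every semiring, computable or not. Four of them are then PSPACE-complete. The fifth, which combines state-dependent costs with the global modality, is PSPACE-complete if the budgets satisfy a form of Krull's intersection theorem, and EXPTIME-complete otherwise. Without a fixed list, the basic seat logic can be undecidable over a computable semiring.

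## 1 Introduction

An agent who pays for evidence may pay in time, in money, in permissions, or in several of these at once. A logic of such agents therefore needs a general notion of resource. Majer, Manoorkar, Poiger and Sedlár [13] obtain one by extending Topological Evidence Logic [2] to *semiring-annotated topological spaces* (seats), in which each open set carries the semiring elements that suffice to observe it. Their semiring is arbitrary. It need not be numerical, commutative or idempotent.

A formula, on the other hand, names finitely many budgets, and so does the specification of a system with finitely many kinds of users. This raises the question we address: *how much of an arbitrary semiring can finitely many budgets detect?* Unnamed resources cannot simply be discarded. The named budgets have infinitely many sums and products, and these may force infinitely many laws about what is affordable.

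Our main result is that *a finite, commutative, idempotent semiring always suffices* (Theorem 4.3). Given budgets $a_1,\dots,a_k$ in any semiring, there are budgets $a'_1,\dots,a'_k$ in such a finite semiring whose strong seats realise exactly the same patterns of affordable evidence. One replacement works for all topological spaces at once, and it respects boundedness and uniformity. Moreover, every *class* of semirings with $k$ named budgets realises the same patterns as one of its finite subclasses (Theorem 4.5). Non-linearity of resources, in contrast, cannot be eliminated (Proposition 4.6).

The proof reduces a semiring with named budgets to a *profile*, which records the collections of purchases that each budget covers. Maclagan's theorem on monomial ideals [12] gives every profile a finite description. From this description we build the finite semiring.

We then turn to decidability and complexity, the first problem left open in [13]. For every semiring and every fixed finite list of budgets, we determine the complexity of all five logics of that paper. Four are PSPACE-complete, like $\mathbf{S4}$ itself (Theorem 5.4). The fifth is PSPACE-complete or EXPTIME-complete, according to an algebraic condition on the budgets (Theorem 5.6). For the unrestricted languages, we identify the ideal membership problem to which each logic is Turing equivalent (Corollary 5.8). The earlier decidability results closest to ours concern fixed numerical scales; see Section 6.

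Section 2 recalls seats and makes the question precise. Section 3 introduces profiles. Section 4 proves the replacement theorems and marks their limits. Section 5 treats decidability and complexity. Section 6 compares our results with earlier work, and Section 7 concludes. Some verifications are given in Appendix A.

## 2 Motivation

We first fix the framework of [13] (Section 2.1) and then explain what finitely many budgets can observe (Section 2.2).

### 2.1 Seats and their logics

Semirings $\langle K,\oplus,\odot,\mathbf 0,\mathbf 1\rangle$ have commutative addition and an annihilating zero. They may have any cardinality, and we allow $\mathbf 0=\mathbf 1$. An *ideal* is a subset that contains $\mathbf 0$ and is closed under $\oplus$ and under multiplication by elements of $K$ on either side. An ideal $J$ is *strong* if $c\oplus d\in J$ implies $c,d\in J$.

A *c-semiring* [4] is a commutative semiring satisfying $c\oplus c=c$ and $\mathbf 1\oplus c=\mathbf 1$. It is ordered by $c\le d$ iff $c\oplus d=d$, and it satisfies $cd\le c$.

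**Definition 2.1 (Seats [13]).** A *$K$-seat* is a topological space $\langle X,\mathcal T\rangle$ with sets $\mathcal A_x(U)\subseteq K$ for $x\in X$ and $U\in\mathcal T$, each empty or an ideal, such that:

- (S1) $U\subseteq V$ implies $\mathcal A_x(U)\subseteq\mathcal A_x(V)$;
- (S2) $c\in\mathcal A_x(U)$ and $d\in\mathcal A_x(V)$ imply $cd\in\mathcal A_x(U\cap V)$;
- (S3) $\mathbf 0\in\mathcal A_x(X)$.

The seat is *strong* if all non-empty $\mathcal A_x(U)$ are strong ideals. It is *bounded* if always $\mathbf 1\in\mathcal A_x(X)$ and $\mathbf 0\in\mathcal A_x(\varnothing)$. It is *uniform* if $\mathcal A_x$ does not depend on $x$.

The evidence affordable with budget $a$ at $x$ is $\mathcal E_a(x)=\{U\in\mathcal T\mid a\in\mathcal A_x(U)\}$.

A *kind* $\kappa$ is a subset of the three properties strong, bounded and uniform, and a *$\kappa$-seat* is a seat with at least these properties. We call $\kappa$ itself strong, bounded or uniform if it lists that property. We write $\kappa^s$ for $\kappa\cup\{\text{strong}\}$.

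Formulas are built from variables using $\neg,\wedge,\Box$, operators $\mathrm F_a$ and, optionally, the global modality $\mathrm A$. A model is a seat with a valuation. The operator $\Box$ denotes the interior, and
$$x\models \mathrm F_a\varphi\quad\text{iff}\quad \mathit{Int}\,[\![\varphi]\!]\in\mathcal E_a(x).$$

We identify the five logics of [13] with their sets of valid formulas. Without $\mathrm A$, these are $\mathbf{S4}_K$ (all seats), $\mathbf{S4sb}_K$ (strong bounded seats) and $\mathbf{S4sub}_K$ (strong uniform bounded seats). The last two have versions $\mathbf{S4sb}_{K\forall}$ and $\mathbf{S4sub}_{K\forall}$ with $\mathrm A$.

### 2.2 Naming budgets

**Definition 2.2 (Tariffs and traces).** A *tariff* with $k\ge1$ budgets is a tuple $\mathbf K=\langle K,a_1,\dots,a_k\rangle$, where $K$ is a semiring and $a_i\in K$. The *trace* of a $K$-seat is $\langle X,\mathcal T,\mathcal E_{a_1},\dots,\mathcal E_{a_k}\rangle$. We write $\mathrm{Tr}_\kappa(\mathbf K)$ for the class of traces of $\kappa$-seats over $K$.

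We abbreviate $\mathrm F_{a_i}$ to $\mathrm F_i$. The language using only $\mathrm F_1,\dots,\mathrm F_k$ is $\mathfrak L_k$, and its expansion by $\mathrm A$ is $\mathfrak L_{k\forall}$.

The trace determines the truth of all formulas of $\mathfrak L_{k\forall}$. It also determines the weighted interior, belief and knowledge operators of [13] at the named budgets. So tariffs with the same traces cannot be told apart by any language built from these operators.

*Example 2.3 (Money).* In the tropical semiring $\langle\mathbb Q^\infty_{\ge0},\min,+,\infty,0\rangle$, budget $a_i$ covers $m_1$ purchases at price $a_1$, together with $m_2$ at price $a_2$ and so on, if $\sum_j m_ja_j\le a_i$. Sums above the largest finite named budget can be merged, so a finite replacement is to be expected.

*Example 2.4 (Roles).* Let $K=\langle\mathcal P(R),\cup,\cap,\varnothing,R\rangle$ for a set of roles $R$, and let $a_3=a_1\cup a_2$. If $U$ is affordable with $a_1$ and also with $a_2$, then it is affordable with $a_3$. In general neither premise suffices alone. We must therefore consider *sets* of ways of buying $U$.

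*Example 2.5 (Two orders of magnitude).* Let $K$ consist of $\infty$ and the pairs in $\mathbb Z^2$ that are lexicographically at least $(0,0)$, with lexicographic minimum and addition. Put $a_1=(0,1)$ and $a_2=(1,0)$. Then
$$\mathrm F_1p_1\wedge\dots\wedge \mathrm F_1p_n\to \mathrm F_2(p_1\wedge\dots\wedge p_n)$$
is valid for every $n\ge1$, while $\mathrm F_1p\wedge \mathrm F_2q\to \mathrm F_2(p\wedge q)$ is not (Lemma 3.6). A replacement has to respect all these facts at once, so it is not enough to copy a finite part of the multiplication table.

## 3 Profiles

This section associates a combinatorial invariant with each tariff (Section 3.1) and shows that it determines the traces (Section 3.2). Fix a tariff $\mathbf K$ and a kind $\kappa$. *Throughout this section, if $\kappa$ is strong, then "ideal" means "strong ideal".*

### 3.1 What a budget covers

Order $\mathbb N^k$ componentwise, and let $e_1,\dots,e_k$ be the unit vectors. Let $\mathcal U$ be the set of all upsets of $\mathbb N^k$, including $\varnothing$, and write ${\uparrow}B$ for the upset generated by $B$. For $M,N\in\mathcal U$ and $m\in\mathbb N^k$, define the upsets
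$$M+N=\{m'+n\mid m'\in M,\ n\in N\},\qquad M:m=\{n\mid m+n\in M\}.$$
Then $\langle\mathcal U,\cup,+,\varnothing,\mathbb N^k\rangle$ is a c-semiring.

For $m\in\mathbb N^k$, let $W(m)$ be the set of all products
$$c_0\,a_{j_1}\,c_1\cdots a_{j_n}\,c_n\qquad(c_0,\dots,c_n\in K)$$
in which each index $j$ occurs exactly $m_j$ times among $j_1,\dots,j_n$. In particular, $W(0)=K$. We have $W(m)W(n)\subseteq W(m+n)$, and $m\le n$ implies $W(n)\subseteq W(m)$.

**Definition 3.1 (Profile).** For $M\in\mathcal U$, let $I(M)$ be the least ideal containing $W(m)$ for all $m\in M$. The *$\kappa$-profile* of $\mathbf K$ is $\langle P_1,\dots,P_k\rangle$, where
$$P_i=\{M\in\mathcal U\mid a_i\in I(M)\}.$$

Informally, $M\in P_i$ says that budget $a_i$ suffices for any evidence that can be bought in each of the ways listed in $M$. The profile depends on $\kappa$ only through whether $\kappa$ is strong.

If $K$ is a c-semiring, $\kappa$ is strong and $B\subseteq\mathbb N^k$ is finite, then
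$$I({\uparrow}B)=\Big\{c\ \Big|\ c\le\bigoplus_{m\in B}a_1^{m_1}\cdots a_k^{m_k}\Big\}.\tag{1}$$
Indeed, the right-hand side is a strong ideal containing the generators. Conversely, a strong ideal that contains the summands contains their sum and everything below it.

**Lemma 3.2.** *For $M,N\in\mathcal U$, we have $I(M)I(N)\subseteq I(M+N)$. Moreover, the profile satisfies the following conditions.*

- (P1) *${\uparrow}e_i\in P_i$; and if $M\in P_i$ and $M\subseteq N$, then $N\in P_i$.*
- (P2) *If $M:m\in P_j$ and $M\cup{\uparrow}(m+e_j)\in P_i$, then $M\in P_i$.*

*Proof.* See Appendix A.1. ∎

Condition (P2) is a cut rule. A purchase at price $a_j$ can be dispensed with if the alternatives to it already cover $a_j$.

### 3.2 Generated seats

**Definition 3.3 (Offers and bundles).** An *offer* on a space $\langle X,\mathcal T\rangle$ carries a label in $\{1,\dots,k\}$ and an open set. Distinct offers may carry the same data. Suppose that a set $O(x)$ of offers is given for each $x\in X$.

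- A seat *honours* $O(x)$ if $V\in\mathcal E_{a_j}(x)$ for each offer in $O(x)$ with label $j$ and set $V$.
- A *bundle* at $x$ is a finite $S\subseteq O(x)$. Its *size* $\#S\in\mathbb N^k$ counts its members by label.
- A bundle *supports* $U\in\mathcal T$ if the intersection of its sets is contained in $U$. The empty intersection is $X$.
- $M_x(U)$ is the upset generated by the sizes of the bundles at $x$ that support $U$. Here the empty bundle is counted only if $\kappa$ is bounded.
- $U$ is *$i$-derivable* at $x$ if $M_x(U)\in P_i$ and, in case $\kappa$ is not bounded, some bundle at $x$ (possibly empty) supports $U$.

**Lemma 3.4 (Generation).**

1. *If a $\kappa$-seat honours $O(x)$, then every set that is $i$-derivable at $x$ belongs to $\mathcal E_{a_i}(x)$.*
2. *Assume that $O(x)$ is independent of $x$ in case $\kappa$ is uniform. Then there is a $\kappa$-seat that honours every $O(x)$ and in which $\mathcal E_{a_i}(x)$ consists exactly of the sets $i$-derivable at $x$.*

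*Proof.* 1. Let $S$ be a non-empty bundle supporting $U$, and let $w=c_0a_{j_1}c_1\cdots a_{j_n}c_n\in W(\#S)$. List the offers of $S$ so that their labels are $j_1,\dots,j_n$. The ideal property, (S2) and (S1) give $w\in\mathcal A_x(U)$. If the empty bundle supports $U$, then $U=X$. In that case $\mathcal A_x(U)$ is non-empty, and it equals $W(0)$ if $\kappa$ is bounded.

Now let $U$ be $i$-derivable. Then $\mathcal A_x(U)$ is non-empty, either by boundedness or because some bundle supports $U$. So it is an ideal containing $W(m)$ for all $m\in M_x(U)$. Hence it contains $I(M_x(U))$, and therefore $a_i$.

2. Put $\mathcal A_x(U)=\varnothing$ if $\kappa$ is not bounded and no bundle at $x$ supports $U$. Otherwise put $\mathcal A_x(U)=I(M_x(U))$. Conditions (S1) and (S3) are immediate.

If $S$ supports $U$ and $S'$ supports $V$, then $S\cup S'$ supports $U\cap V$, and $\#(S\cup S')\le\#S+\#S'$. Thus $M_x(U)+M_x(V)\subseteq M_x(U\cap V)$, and (S2) follows from Lemma 3.2.

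If $\kappa$ is bounded, then $\mathcal A_x(X)=I(\mathbb N^k)=K$ and $\mathbf 0\in\mathcal A_x(\varnothing)$. Strongness and uniformity, where required, hold by construction. One-element bundles show that the offers are honoured. The description of $\mathcal E_{a_i}(x)$ is the definition of derivability. ∎

**Corollary 3.5.** *The class $\mathrm{Tr}_\kappa(\mathbf K)$ depends only on the $\kappa$-profile and on whether $\kappa$ is bounded and whether it is uniform. Enlarging the sets $P_i$ can only shrink this class.*

*Proof.* Take a structure $\langle X,\mathcal T,\mathcal E_1,\dots,\mathcal E_k\rangle$ with $\mathcal E_j(x)\subseteq\mathcal T$, independent of $x$ if $\kappa$ is uniform. Let $O(x)$ offer each $V\in\mathcal E_j(x)$ with label $j$. By the two parts of Lemma 3.4, the structure is in $\mathrm{Tr}_\kappa(\mathbf K)$ iff every set that is $i$-derivable at $x$ lies in $\mathcal E_i(x)$. Derivability refers to the tariff only through $P_i$, and it is monotone in $P_i$. ∎

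Conversely, the profile is visible in the logic. For a finite non-empty $B\subseteq\mathbb N^k\setminus\{0\}$, take distinct variables $p_{m,j,s}$ for $m\in B$, $1\le j\le k$ and $1\le s\le m_j$. Put
$$\alpha_{B,i}\ :=\ \Big(\bigwedge_{m,j,s}\mathrm F_j\,p_{m,j,s}\Big)\ \to\ \mathrm F_i\bigvee_{m\in B}\ \bigwedge_{j,s}p_{m,j,s}.$$

**Lemma 3.6.** *The formula $\alpha_{B,i}$ is valid in all $\kappa$-seats over $K$ iff ${\uparrow}B\in P_i$.*

*Proof.* See Appendix A.2. ∎

## 4 Finite semirings

We now replace a single tariff (Section 4.1) and a class of tariffs (Section 4.2). Section 4.3 shows what cannot be improved.

### 4.1 Replacing a tariff

We use two classical facts.

- *Dickson's lemma* [8]. Every upset of $\mathbb N^k$ is generated by finitely many minimal elements. Equivalently, $\mathcal U$ has no infinite strictly ascending chain.
- *Maclagan's theorem* [12, Theorem 1.2]. The poset $\langle\mathcal U,\subseteq\rangle$ has no infinite antichain.

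**Lemma 4.1 (Obstructions).** *Let $P_1,\dots,P_k\subseteq\mathcal U$ satisfy (P1), and let $\mathcal G_i$ be the set of maximal members of $\mathcal U\setminus P_i$. Then $\mathcal G_i$ is finite, and $M\notin P_i$ iff $M\subseteq G$ for some $G\in\mathcal G_i$.*

*Proof.* The set $\mathcal G_i$ is an antichain, hence finite. By the ascending chain condition, every member of $\mathcal U\setminus P_i$ lies below a maximal one. The converse follows from (P1). ∎

**Theorem 4.2 (Representation).** *Every tuple $\langle P_1,\dots,P_k\rangle$ of subsets of $\mathcal U$ satisfying (P1) and (P2) is the profile, for strong kinds, of a tariff on a finite c-semiring.*

*Proof.* Put
$$\mathcal H=\{G:m\mid G\in\mathcal G_1\cup\dots\cup\mathcal G_k,\ m\in\mathbb N^k\}.$$
Choose $t$ bounding all coordinates of all minimal elements of the finitely many sets $G$. Replacing each $m_j$ by $\min(m_j,t)$ does not change $G:m$. Hence $\mathcal H$ is finite. It contains each $\mathcal G_i$, and it is closed under $H\mapsto H:n$, because $(G:m):n=G:(m+n)$.

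We claim that
$$H\in\mathcal H\cap P_j\quad\text{implies}\quad e_j\in H.\tag{2}$$
Write $H=G:m$ with $G\in\mathcal G_i$. Since $G\notin P_i$, condition (P2) gives $G\cup{\uparrow}(m+e_j)\notin P_i$. By maximality, $m+e_j\in G$, which proves (2).

Let $M\sim N$ mean that $M$ and $N$ are contained in the same members of $\mathcal H$. This relation has finitely many classes. It is a congruence of the c-semiring $\mathcal U$, since for $H\in\mathcal H$,
$$M\cup L\subseteq H\iff M\subseteq H\text{ and }L\subseteq H,$$
$$M+L\subseteq H\iff M\subseteq H:l\text{ for all }l\in L.$$
So $K'=\mathcal U/{\sim}$ is a finite c-semiring. In it, $[M]\le[N]$ iff every $H\in\mathcal H$ that contains $N$ also contains $M$.

Put $a'_j=[{\uparrow}e_j]$, and let $\langle P'_1,\dots,P'_k\rangle$ be the resulting profile for strong kinds. By Dickson's lemma and (1),
$$M\in P'_j\iff[{\uparrow}e_j]\le[M].$$

Suppose that $M\in P_j$. Every $H\in\mathcal H$ containing $M$ is in $P_j$ by (P1), and so contains $e_j$ by (2). Thus $M\in P'_j$.

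Suppose that $M\notin P_j$. Then $M\subseteq G$ for some $G\in\mathcal G_j$, and $e_j\notin G$ by (P1). Thus $M\notin P'_j$. ∎

**Theorem 4.3 (Finite replacement).** *For every tariff $\mathbf K$ and every kind $\kappa$, there is a tariff $\mathbf K'$ on a finite c-semiring such that*
$$\mathrm{Tr}_\kappa(\mathbf K)=\mathrm{Tr}_{\kappa^s}(\mathbf K').$$

*Proof.* By Lemma 3.2 and Theorem 4.2, the $\kappa$-profile of $\mathbf K$ is the $\kappa^s$-profile of such a tariff $\mathbf K'$. Apply Corollary 3.5. ∎

In [13], a *cost seat* is a seat over a complete idempotent semiring in which every $\mathcal A_x(U)$ contains its join, the exact cost of $U$. Every bounded seat over a finite c-semiring has this property. So, as far as finitely many budgets can tell, evidence always has an exact cost in a bounded seat.

**Corollary 4.4.** *For any finite list of budgets, every bounded seat has the same trace as a strong cost seat over a finite c-semiring.*

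### 4.2 Replacing a class of tariffs

One may know the resources only partly, for instance that they form some distributive lattice, or that the prices lie in some subset of $\mathbb R^k$. The appropriate semantics is then a class of tariffs.

For a quasi-order $Q$, let $\mathrm{Down}(Q)$ be the set of its downsets, ordered by inclusion. We use the following facts from Nash-Williams' theory of better-quasi-orders (bqos) [16, 18]. Well-orders are bqos. Finite products of bqos are bqos. If $Q$ is a bqo, then so is $\mathrm{Down}(Q)$. Finally, a bqo has no infinite antichain and no infinite strictly descending chain.

**Theorem 4.5 (Classes).** *Let $\mathcal C$ be any class of tariffs with $k$ budgets, and let $\kappa$ be a kind. There are finitely many $\mathbf K_1,\dots,\mathbf K_r\in\mathcal C$, and tariffs $\mathbf K'_1,\dots,\mathbf K'_r$ on finite c-semirings, such that*
$$\bigcup_{\mathbf K\in\mathcal C}\mathrm{Tr}_\kappa(\mathbf K)=\bigcup_{s=1}^r\mathrm{Tr}_\kappa(\mathbf K_s)=\bigcup_{s=1}^r\mathrm{Tr}_{\kappa^s}(\mathbf K'_s).$$

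*Proof.* By (P1), the set $\{\mathbb N^k\setminus M\mid M\in P_i\}$ is a downset of $\mathrm{Down}(\mathbb N^k)$. So profiles, ordered by componentwise inclusion, embed into the bqo
$$\mathrm{Down}(\mathrm{Down}(\mathbb N^k))^k.$$
Among the profiles of members of $\mathcal C$ there are therefore only finitely many minimal ones, and each of these profiles lies above a minimal one. Choose $\mathbf K_1,\dots,\mathbf K_r\in\mathcal C$ with the minimal profiles. Corollary 3.5 gives the first equality, and Theorem 4.3 gives the second. ∎

### 4.3 Limits of replacement

**Proposition 4.6.** *In Theorem 4.3:*

1. *The passage to strong seats is necessary. For $\kappa=\varnothing$, no tariff on a finite commutative semiring has the same $\kappa$-traces as Example 2.5.*
2. *The size of $K'$ cannot be bounded in terms of $k$, even for $k=2$.*
3. *The semiring $K'$ cannot always be a product of linearly ordered c-semirings.*
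4. *There is a computable semiring $K$ for which $\mathbf{S4}_K$ is undecidable. For this $K$ and $\kappa=\varnothing$, no algorithm computes $\mathbf K'$ from the budgets.*

*Proof.* See Appendix A.3. ∎

## 5 Decidability and complexity

The obstructions of Lemma 4.1 also yield decision procedures. We give the general bounds in Section 5.1, classify the remaining logic in Section 5.2, and drop the restriction to finitely many budgets in Section 5.3.

### 5.1 Quasimodels and upper bounds

Fix $\mathbf K$ and $\kappa$. Define finite sets $\mathcal D_i$ of *tests* by
$$\mathcal D_i=\begin{cases}\{\mathbb N^k\setminus G\mid G\in\mathcal G_i\}&\text{if $\kappa$ is bounded,}\\ \{\mathbb N^k\setminus(G\cup\{0\})\mid G\in\mathcal G_i\}\cup\{\mathbb N^k\}&\text{otherwise.}\end{cases}$$
Membership in a test is decided by comparison with finitely many fixed vectors. By Lemma 4.1 and Definition 3.3:

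> (3) $U$ is $i$-derivable at $x$ iff every $D\in\mathcal D_i$ contains the size of a bundle at $x$ that supports $U$.

Let $\Sigma\subseteq\mathfrak L_{k\forall}$ be finite and closed under subformulas, and let it contain $\Box\psi$ whenever it contains some $\mathrm F_i\psi$. A *type* is a set $\tau\subseteq\Sigma$ that respects $\neg$ and $\wedge$ and contains $\psi$ whenever it contains $\Box\psi$. Write $\tau\preceq\sigma$ if every $\Box$-formula of $\tau$ is in $\sigma$.

A *request* is a pair $(S,\psi)$, where $S$ is a set of $\mathrm F$-formulas from $\Sigma$ and some $\mathrm F_i\psi$ is in $\Sigma$. The vector $\#S$ counts the members of $S$ by their index. A type $\sigma$ *witnesses* $(S,\psi)$ if $\psi\notin\sigma$ and $\Box\chi\in\sigma$ for all $\mathrm F_j\chi\in S$. Let $R(Y)$ be the set of requests witnessed by members of a set $Y$ of types.

Given a set $R$ of requests, call $\tau$ *$R$-coherent* if for each $\mathrm F_i\psi\in\Sigma\setminus\tau$ there is $D\in\mathcal D_i$ such that $(S,\psi)\in R$ for every set $S$ of $\mathrm F$-formulas of $\tau$ with $\#S\in D$.

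**Definition 5.1 (Quasimodels).** A non-empty set $Y$ of types is a *quasimodel* if, for all $\tau\in Y$:

- (Q1) for each $\Box\psi\in\Sigma\setminus\tau$, some $\sigma\in Y$ satisfies $\tau\preceq\sigma$ and $\psi\notin\sigma$;
- (Q2) $\tau$ is $R(Y)$-coherent;
- (Q3) for each $\mathrm A\psi\in\Sigma$, we have $\mathrm A\psi\in\tau$ iff $\psi$ belongs to every member of $Y$;
- (Q4) if $\kappa$ is uniform, then all members of $Y$ contain the same $\mathrm F$-formulas.

**Lemma 5.2 (Truth Lemma).** *The types realised in a non-empty model on a $\kappa$-seat form a quasimodel. Conversely, every quasimodel is the set of states of a model on a $\kappa$-seat in which each $\tau$ has type $\tau$.*

*Proof.* See Appendix A.4. ∎

For a set $Z$ of types, let $Z^\Box$ be its largest subset satisfying (Q1). The next lemma is a version of Ladner's argument for $\mathbf{S4}$ [11].

**Lemma 5.3.** *Given a membership test for $Z$, membership in $Z^\Box$ is decidable in polynomial additional space.*

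*Proof.* We have $\tau\in Z^\Box$ iff $\tau\in Z$ and, for each $\Box\psi\in\Sigma\setminus\tau$, there is $\sigma\in Z$ with $\tau\preceq\sigma$ and $\psi\notin\sigma$ such that $\sigma\preceq\tau$ or $\sigma\in Z^\Box$. Necessity is clear. For sufficiency, note that $Z^\Box\cup\{\sigma\in Z\mid\sigma\preceq\tau\preceq\sigma\}$ then satisfies (Q1).

This gives a recursion in which every call strictly increases the set of $\Box$-formulas. Its depth is at most $|\Sigma|$. ∎

**Theorem 5.4 (Complexity I).** *Fix a kind $\kappa$ and a non-empty class $\mathcal C$ of tariffs with $k$ budgets, for instance a single tariff. Consider satisfiability in $\kappa$-seats over members of $\mathcal C$.*

1. *Every satisfiable $\varphi\in\mathfrak L_{k\forall}$ has a model with at most $4^{|\varphi|}$ states.*
2. *For $\mathfrak L_{k\forall}$, satisfiability is in EXPTIME. It is PSPACE-complete if $\kappa$ is uniform.*
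3. *For $\mathfrak L_k$, satisfiability is PSPACE-complete.*

*Proof.* By Theorem 4.5 it suffices to treat one tariff. Every space carries a $\kappa$-seat, namely the one with constant annotation $K$. So the $\mathrm F$-free part of $\mathfrak L_k$ has the logic $\mathbf{S4}$ [15], which is PSPACE-hard [11]. This gives the lower bounds.

Let $\Sigma$ be the least set as above that contains $\varphi$. Then $|\Sigma|\le2|\varphi|$, and item 1 follows from Lemma 5.2.

*Item 2.* A *global part* $\gamma$ is a set of $\mathrm A$-formulas from $\Sigma$, together with a set of $\mathrm F$-formulas from $\Sigma$ if $\kappa$ is uniform. Let $Z_\gamma$ be the set of types that agree with $\gamma$ on formulas of these shapes and contain $\psi$ whenever $\mathrm A\psi\in\gamma$. Call $Y\subseteq Z_\gamma$ *accepting* if some member contains $\varphi$ and, for each $\mathrm A\psi\in\Sigma\setminus\gamma$, some member omits $\psi$. By Lemma 5.2, $\varphi$ is satisfiable iff, for some $\gamma$, an accepting subset of $Z_\gamma$ satisfies (Q1) and (Q2).

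For each $\gamma$, repeatedly delete from $Z_\gamma$ the types that violate (Q1) or (Q2). Both conditions only ask for witnesses, so what remains is the largest subset satisfying them. Check whether it is accepting. This takes exponential time.

Suppose that $\kappa$ is uniform. Whether a type is $R$-coherent then depends only on $\gamma$ and, monotonically, on $R$. So if any subset of $Z_\gamma$ is accepting and satisfies (Q1) and (Q2), then $Z_\gamma^\Box$ does too. By Lemma 5.3, we can check this in polynomial space by running through all $\gamma$, all requests and all types.

*Item 3.* By item 2 we may assume that $\kappa$ is not uniform, so (Q3) and (Q4) are void. Let $\Sigma_d$ consist of the formulas of $\Sigma$ in which $\mathrm F$-operators are nested at most $d$ deep. Let $Y_d$ be the set of $\Sigma_d$-types realised in some model. It is a union of quasimodels, hence a quasimodel, and it is the largest one by Lemma 5.2.

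For $d\ge1$, whether a type witnesses a request of $\Sigma_d$ depends only on its restriction to $\Sigma_{d-1}$. The restrictions of the members of $Y_d$ are exactly the members of $Y_{d-1}$. Hence $R(Y_d)$ can be computed from $Y_{d-1}$.

Let $Z_d$ be the set of $R(Y_d)$-coherent $\Sigma_d$-types. Then $Y_d\subseteq Z_d^\Box$. Thus $R(Y_d)\subseteq R(Z_d^\Box)$, so $Z_d^\Box$ is a quasimodel, and therefore $Y_d=Z_d^\Box$.

Now $Z_0$ consists of all $\Sigma_0$-types. By Lemma 5.3, membership in $Y_d$ is decidable in polynomial additional space from membership in $Y_{d-1}$. There are at most $|\varphi|$ levels, so the total space is polynomial. ∎

This settles the finite-budget fragments of $\mathbf{S4}_K$, $\mathbf{S4sb}_K$, $\mathbf{S4sub}_K$ and $\mathbf{S4sub}_{K\forall}$. The algorithms contain the tests as constants. By Proposition 4.6(4), they cannot in general be computed from the tariff.

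### 5.2 The global modality with state-dependent costs

For $\mathbf{S4sb}_{K\forall}$, the answer depends on the budgets. Let $\mathfrak m^n=\{m\in\mathbb N^k\mid m_1+\dots+m_k\ge n\}$.

**Definition 5.5 (Krull property).** A tariff has the *Krull property* (for $\kappa$) if, for all $i$ and all $M\in\mathcal U$,
$$a_i\in\bigcap_{n}I(M\cup\mathfrak m^n)\quad\text{implies}\quad a_i\in I(M).$$

For ordinary ideals of a commutative ring, $I(M\cup\mathfrak m^n)=I(M)+(a_1,\dots,a_k)^n$. So the property is an instance of the conclusion of Krull's intersection theorem. Informally, it says that no budget relies on being able to pay for arbitrarily many purchases.

**Theorem 5.6 (Complexity II).** *Fix a tariff $\mathbf K$ and a kind $\kappa$ that is bounded and not uniform. Satisfiability of $\mathfrak L_{k\forall}$ in $\kappa$-seats is PSPACE-complete if $\mathbf K$ has the Krull property, and EXPTIME-complete otherwise.*

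*Proof.* First, the Krull property holds iff all tests are finite. Suppose that they are finite and that $M\notin P_i$. Take $G\in\mathcal G_i$ with $M\subseteq G$. For large $n$ we have $M\cup\mathfrak m^n\subseteq G$, so $M\cup\mathfrak m^n\notin P_i$. Conversely, suppose that $G\in\mathcal G_i$ has infinite complement. Then $G\cup\mathfrak m^n$ properly contains $G$ for every $n$, and so lies in $P_i$, although $G\notin P_i$.

*Finite tests.* Only polynomially many requests $(S,\psi)$ have $\#S$ in a test. Run through all global parts $\gamma$ and all sets $R$ of such requests. Let $Z$ be the set of $R$-coherent members of $Z_\gamma$. Accept if $Z^\Box$ is accepting and $R\subseteq R(Z^\Box)$.

If we accept, then $Z^\Box$ is a quasimodel with a type containing $\varphi$. Conversely, given such a quasimodel $Y$, take its global part and let $R$ consist of the relevant requests in $R(Y)$. Then $Y\subseteq Z^\Box$, and we accept. By Lemma 5.3 the procedure uses polynomial space. Hardness follows from Theorem 5.4.

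*An infinite test.* Let $G\in\mathcal G_i$ be such that $D=\mathbb N^k\setminus G$ is infinite. As $D$ is a downset, there is an index $j$ with $ne_j\in D$ for all $n$. Let $t\ge1$ bound the coordinates of the minimal elements of $G$. Take fresh variables $z_{l,s}$ for $1\le l\le k$ and $1\le s\le t$. Let $\zeta$ be a Boolean formula saying that the vector which counts, for each $l$, the true variables $z_{l,s}$ belongs to $D$.

We reduce from the basic modal logic of Kripke models with a box $\blacksquare$ and the global modality, whose satisfiability problem is EXPTIME-complete [10]. Let $\theta$ be a formula of that logic. For each subformula $\psi$, obtain $\psi^\circ$ by replacing its outermost subformulas $\blacksquare\chi$ by fresh variables $q_\chi$. Put
$$\theta^*=\theta^\circ\wedge \mathrm A\Big(\zeta\wedge\bigwedge_{l,s}\mathrm F_l\,z_{l,s}\wedge\bigwedge_{\blacksquare\chi}\big((q_\chi\to \mathrm F_j\chi^\circ)\wedge(\mathrm F_i\chi^\circ\to q_\chi)\big)\Big),$$
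where $\blacksquare\chi$ ranges over subformulas of $\theta$. This formula has polynomial size.

Suppose that $\theta$ is satisfied in a Kripke model with states $\Omega$ and relation $\rho$. Let $V$ be the set of assignments to the $z_{l,s}$ that satisfy $\zeta$. It is non-empty because $0\in D$. Give $\Omega\times V$ the discrete topology. At $(w,v)$, evaluate the $z_{l,s}$ according to $v$ and the variables of $\theta$ according to $w$, and make $q_\chi$ true iff $w\models\blacksquare\chi$. Then $(w,v)\models\psi^\circ$ iff $w\models\psi$.

At $(w,v)$, offer each $[\![z_{l,s}]\!]$ with label $l$, and offer $\rho(w)\times V$ with label $j$. Take the seat of Lemma 3.4(2). The formulas $\zeta$, $\mathrm F_lz_{l,s}$ and $q_\chi\to \mathrm F_j\chi^\circ$ hold everywhere.

Let $q_\chi$ be false at $(w,v)$, and choose $u\in\rho(w)$ refuting $\chi$. Given a bundle $S$ with $\#S\in D$, let $v'$ make true exactly the variables $z_{l,s}$ whose offers are in $S$. Since $D$ is a downset, $v'\in V$. The state $(u,v')$ lies in all sets of $S$ and refutes $\chi^\circ$. By (3), $\mathrm F_i\chi^\circ$ is false at $(w,v)$. So $\theta^*$ is satisfiable.

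Conversely, take a model of $\theta^*$ on a $\kappa$-seat. Put $x\,\rho\,y$ iff $y\models\psi^\circ$ for all $\psi$ with $x\models q_\psi$. We claim that $x\models q_\chi$ iff all $\rho$-successors of $x$ satisfy $\chi^\circ$. One direction holds by definition.

For the other, suppose that all successors of $x$ satisfy $\chi^\circ$, and let $U=\mathit{Int}\,[\![\chi^\circ]\!]$. At $x$ the seat honours the offers $\mathit{Int}\,[\![z_{l,s}]\!]$ with label $l$. It also honours the offers $\mathit{Int}\,[\![\psi^\circ]\!]$ with label $j$, for the $n$ formulas $\psi$ with $x\models q_\psi$. These last $n$ offers form a bundle supporting $U$, so $ne_j\in M_x(U)$.

For each minimal $g\in G$, the offers $\mathit{Int}\,[\![z_{l,s}]\!]$ with $s\le g_l$ form a bundle of size $g$. Its intersection is empty, because $\zeta$ holds everywhere. Hence $G\subseteq M_x(U)$, and the inclusion is proper since $ne_j\notin G$. By maximality of $G$, we have $M_x(U)\in P_i$. Lemma 3.4(1) gives $x\models \mathrm F_i\chi^\circ$, and so $x\models q_\chi$.

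By the claim and induction, a subformula $\psi$ holds at $x$ in the Kripke model with relation $\rho$ iff $\psi^\circ$ holds at $x$ in the seat model. Thus $\theta$ is satisfiable. The matching upper bound is in Theorem 5.4. ∎

*Example 5.7.* Consider strong bounded seats.

- In Example 2.3, with all budgets different from $\infty$, the only test in $\mathcal D_i$ is $\{m\mid\sum_jm_ja_j\le a_i\}$. So the problem is PSPACE-complete if all budgets are positive, and EXPTIME-complete if one of them is $0$.
- In a c-semiring, a budget with $a_i^2=a_i\ne\mathbf 0$ lies in every $I(\mathfrak m^n)$ but not in $I(\varnothing)$. So in Example 2.4, naming one non-empty set of roles makes the problem EXPTIME-complete.

### 5.3 Unrestricted budgets

We finally let the budgets be part of the input. For a semiring $K$ whose elements are named by strings, $\mathrm{Mem}_\kappa(K)$ is the following problem. Given $a_1,\dots,a_k\in K$, an index $i$ and a finite $B\subseteq\mathbb N^k$, decide whether $a_i\in I({\uparrow}B)$.

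**Corollary 5.8.**

1. *Validity in $\kappa$-seats over $K$, with or without $\mathrm A$, is Turing equivalent to $\mathrm{Mem}_\kappa(K)$.*
2. *Over the tropical semiring $\mathbb Q^\infty_{\ge0}$, with budgets written in binary, $\mathbf{S4sb}_{K\forall}$ is EXPTIME-complete and the other four logics are PSPACE-complete.*

*Proof.* See Appendix A.5. ∎

## 6 Related Work

Seats, their special classes and their logics are due to Majer et al. [13], who prove completeness and undefinability results. Other logics of costly information, such as [1, 17], use numerical scales. The closest earlier decidability result is that of Balbiani et al. [1] for stratified evidence logic, whose frames are identified in [13] with strong uniform bounded tropical seats. More recently, Manoorkar and Poiger [14] decide a dynamic logic with costs in $\mathbb N^\infty$ by bounding both models and weights. Our results differ from these in two respects.

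(i) We assume nothing about the resources. They need not be linearly ordered, commutative or computable, and they may range over an arbitrary class of semirings.

(ii) The finite semiring is chosen before the formula and before the space. It reproduces all traces, including the infinite ones.

The algebraic construction closest to Theorem 4.2 is Blok and van Alten's proof of the finite embeddability property for integral residuated lattices [5]. The idea of forming a finite algebra from residuals, with finiteness supplied by a well-quasi-order, is taken from there. Finite embeddability preserves a finite part of an algebra. We must preserve the infinitely many statements $a_i\in I(M)$ together with their failures, and Maclagan's theorem [12] is what makes this possible. The semiring $\mathcal U$ is known in database theory as the semiring of absorptive polynomials [7].

Well-quasi-orders have yielded general decidability theorems in modal logic since Fine's work on the extensions of $\mathbf{S4.3}$ [9]. Bezhanishvili and Hodkinson [3] use better-quasi-orders for the extensions of $\mathbf{S5}^2$. Theorem 4.5 follows this tradition, with profiles in place of finite frames.

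Our algorithms adapt Pratt's type elimination [19] and Ladner's procedure [11]. Treating one layer of non-normal modalities at a time goes back to Vardi [21] and is developed in general by Schröder and Pattinson [20]. Vardi also observed that closure under conjunction governs the complexity of epistemic logics. The Krull property plays a comparable role for budgets.

## 7 Conclusion

Finitely many budgets cannot distinguish the seats over an arbitrary semiring from the strong seats over a suitable finite c-semiring, although they can detect that resources are non-linear. The same finiteness extends to classes of semirings. It makes every finite-budget fragment of the five seat logics decidable, and it leads to a complete classification of their complexity.

Three questions remain. Firstly, can the passage to strong seats in Theorem 4.3 be avoided by allowing a finite *non-commutative* semiring? Secondly, how large must the replacement be for natural presentations of tariffs, such as finitely presented commutative semirings? Finally, which profiles give finitely axiomatisable logics in the language $\mathfrak L_k$ itself?

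## A Appendix: Full proofs and details

### A.1 Proof of Lemma 3.2

Put $J=I(M+N)$ and $T=\bigcup_{n\in N}W(n)$. Since $KT\subseteq T$, the set $\{c\mid cT\subseteq J\}$ is an ideal. By distributivity, it is strong if $J$ is. It contains $W(m)$ for all $m\in M$, so $I(M)T\subseteq J$.

Likewise, $\{d\mid I(M)d\subseteq J\}$ is an ideal, strong if $J$ is. It contains $T$, and hence $I(N)$. This proves the first claim.

Condition (P1) holds because $a_i\in W(e_i)$ and $I$ is monotone.

For (P2), assume that $a_j\in I(M:m)$. Every $w\in W(m+e_j)$ has the form $ua_jv$ with $u\in W(m')$, $v\in W(m'')$ and $m'+m''=m$. By the first claim,
$$w\in I\big({\uparrow}m'+(M:m)+{\uparrow}m''\big)\subseteq I(M).$$
Therefore $I(M\cup{\uparrow}(m+e_j))=I(M)$, and (P2) follows. ∎

### A.2 Proof of Lemma 3.6

Let $\delta$ be the disjunction in $\alpha_{B,i}$.

Suppose that ${\uparrow}B\in P_i$ and that the antecedent holds at $x$. The seat honours at $x$ the offers $\mathit{Int}\,[\![p_{m,j,s}]\!]$ with label $j$. For each $m\in B$, the offers with first index $m$ form a non-empty bundle of size $m$ that supports $\mathit{Int}\,[\![\delta]\!]$. So this set is $i$-derivable, and Lemma 3.4(1) gives $x\models \mathrm F_i\delta$.

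Suppose that ${\uparrow}B\notin P_i$. Take the discrete space of all assignments to the variables, and at every state offer each $[\![p_{m,j,s}]\!]$ with label $j$. A bundle supports $[\![\delta]\!]$ iff, for some $m\in B$, it contains all offers with first index $m$. Hence $M_x([\![\delta]\!])={\uparrow}B$. The seat of Lemma 3.4(2) refutes $\alpha_{B,i}$. ∎

### A.3 Proof of Proposition 4.6

By Lemma 3.6, if two tariffs have the same traces, then their profiles agree on ${\uparrow}B$ for every finite non-empty $B\subseteq\mathbb N^k\setminus\{0\}$.

1\. In Example 2.5, ${\uparrow}(n,0)\in P_2$ for all $n\ge1$, while ${\uparrow}(1,1)\notin P_2$. Suppose that budgets $b_1,b_2$ in a finite commutative semiring $L$ have the same pattern for ordinary ideals. Then $b_2\in b_1^nL$ for all $n\ge1$. Choose $n$ such that $b_1^n$ is idempotent. Then $b_2=b_1^nb_2\in b_1b_2L=I({\uparrow}(1,1))$, a contradiction.

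2\. For the tropical budgets $a_1=1$ and $a_2=n$, we have ${\uparrow}(l,0)\in P_2$ iff $l\le n$. So these tariffs have pairwise different classes of traces. Up to isomorphism, there are only finitely many tariffs with two budgets on semirings of a given finite size.

3\. Let $K$ be the c-semiring of upsets of $\mathbb N^2$, which represents Pareto fronts for two currencies. Put $a_1={\uparrow}(1,0)$, $a_2={\uparrow}(0,1)$ and $a_3=a_1a_2$. Then ${\uparrow}(1,1,0)\in P_3$. On the other hand, ${\uparrow}\{(2,0,0),(0,2,0)\}\notin P_3$, since $a_3\not\le a_1^2\oplus a_2^2$.

By (1), a replacement must satisfy $a'_3\le a'_1a'_2$ and $a'_3\not\le(a'_1)^2\oplus(a'_2)^2$. But $cd\le c^2\oplus d^2$ holds in all linearly ordered c-semirings, and hence in their products.

4\. By the Novikov–Boone theorem [6], there is a finitely presented group with an undecidable word problem. Let $w_1,\dots,w_r$ be its relators, and let $K$ be the integral group ring of the free group on its generators. The operations and equality of $K$ are computable.

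Given a word $w$, put $a_j=w_j-1$ for $j\le r$, and $a_{r+1}=w-1$. Let $B=\{e_1,\dots,e_r\}$. Then $I({\uparrow}B)$ is the kernel of the natural map from $K$ onto the group ring of the presented group. So $\alpha_{B,r+1}\in\mathbf{S4}_K$ iff $w=1$ in that group, and $\mathbf{S4}_K$ is undecidable. A finite replacement would decide whether ${\uparrow}B\in P_{r+1}$ by (1), so it cannot be computed from the budgets. ∎

### A.4 Proof of Lemma 5.2

Take a model on a $\kappa$-seat, let $Y$ be its set of realised types, and let $x$ have type $\tau$. Conditions (Q3) and (Q4) are immediate.

If $\Box\psi\in\Sigma\setminus\tau$, then the open neighbourhood $\bigcap_{\Box\chi\in\tau}[\![\Box\chi]\!]$ of $x$ contains a state refuting $\psi$. This gives (Q1).

For (Q2), regard each $\mathrm F_j\chi\in\tau$ as an offer at $x$ with label $j$ and set $[\![\Box\chi]\!]$. These offers are honoured. If $\mathrm F_i\psi\in\Sigma\setminus\tau$, then $\mathit{Int}\,[\![\psi]\!]$ is not $i$-derivable, by Lemma 3.4(1). By (3), there is $D\in\mathcal D_i$ such that no bundle $S$ with $\#S\in D$ supports this set. The intersection of such a bundle is open, so it contains a state refuting $\psi$. The type of that state witnesses $(S,\psi)$.

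Conversely, let $Y$ be a quasimodel, and write $|\psi|=\{\sigma\in Y\mid\psi\in\sigma\}$. Take the $\preceq$-upsets as the open sets, and interpret each variable $p$ by $|p|$. Each $|\Box\chi|$ is open and contained in $|\chi|$. At $\tau$, regard each $\mathrm F_j\chi\in\tau$ as an offer with label $j$ and set $|\Box\chi|$. By (Q4), Lemma 3.4(2) applies and gives a $\kappa$-seat.

We show that $[\![\psi]\!]=|\psi|$ for all $\psi\in\Sigma$, by induction. The Boolean cases are immediate. The case of $\Box$ follows from (Q1), and the case of $\mathrm A$ from (Q3).

If $\mathrm F_i\psi\in\tau$, then $|\Box\psi|\in\mathcal E_{a_i}(\tau)$ and $|\Box\psi|\subseteq|\psi|=[\![\psi]\!]$. So $\tau\models \mathrm F_i\psi$.

If $\mathrm F_i\psi\notin\tau$, then (Q2) gives $D\in\mathcal D_i$ such that no bundle at $\tau$ with size in $D$ has its intersection inside $|\psi|$. By (3), $\mathit{Int}\,[\![\psi]\!]$ is not $i$-derivable at $\tau$. So $\tau\not\models \mathrm F_i\psi$. ∎

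### A.5 Proof of Corollary 5.8

1\. Given a formula, use the tariff formed by the budgets it mentions, adding an arbitrary budget if it mentions none. By Lemma 5.2, it suffices to decide (Q2) for a given set $Y$ of types.

For $\tau\in Y$ and $\mathrm F_i\psi\in\Sigma\setminus\tau$, let $B$ be the finite set of vectors $\#S$ such that $S$ is a set of $\mathrm F$-formulas of $\tau$ and $(S,\psi)\notin R(Y)$. Coherence requires some test in $\mathcal D_i$ to be disjoint from $B$. If $\kappa$ is bounded, this means ${\uparrow}B\notin P_i$. Otherwise it means that $B=\varnothing$ or ${\uparrow}(B\setminus\{0\})\notin P_i$. An oracle for $\mathrm{Mem}_\kappa(K)$ decides these conditions.

Conversely, consider an instance of $\mathrm{Mem}_\kappa(K)$. If $0\in B$, the answer is positive. If $B\neq\varnothing$ and $0\notin B$, use Lemma 3.6. Finally, apply Lemma 3.4 with no offers. It shows that $\varnothing\in P_i$ iff $\mathrm F_i\bot$ is valid when $\kappa$ is bounded, and iff $\mathrm F_i\top$ is valid when $\kappa$ is not bounded.

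2\. All ideals of the tropical semiring are strong. We have $\mathcal G_i=\varnothing$ if $a_i=\infty$. Otherwise the only member of $\mathcal G_i$ is $\{m\mid\sum_jm_ja_j>a_i\}$, where $0\cdot\infty=0$. Membership in the tests is thus decidable in polynomial time from the budgets.

The algorithms of Theorem 5.4 use the tariff only through such membership queries. So their bounds persist when the budgets are part of the input. The lower bounds follow from Theorem 5.4 and Example 5.7. ∎
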